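# Turning Waves from Speed Feedback: A Huygens Principle for an Abreast Line of Unicycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a turn travels along a line of planar unicycles moving abreast. In the proposed feedback law, each agent steers for the middle of the visual gap between its two neighbors and speeds up as the gap narrows. The law uses no memory, compass, or knowledge of a neighbor's steering. We assume noise-free motion and an explicit angular condition on the initial state, which allows corners of almost a right angle at every agent. We prove that collisions never occur and that speeds and spacings stay uniformly bounded. The main result gives the position of every agent of an infinite line, at every time $t$, by two Huygens constructions on the initial shape. The error is $O(\log t)$, and this order is sharp. A turn that compresses the line travels forever as a front of bounded width and undiminished angle, and two such fronts pass through each other. Finally, a leader at one end who also regulates its speed can turn a line of $N$ followers through any angle below $\pi/2$, for suitable parameters, in the optimal time $O(N)$.

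## I. Introduction

A turn begun by a few starlings crosses the flock at a nearly constant rate and with little attenuation [1]. Symmetric averaging of headings would spread the turn diffusively. The inertial spin model therefore gives each bird a turning inertia and a nearly conserved spin [1], [2]. Later work adds nonlinear torques, for which solitary waves are seen in simulation [3], [4]. Other mechanisms rely on density waves [5], nonmutual torques [6], or cohesion rules without spin [7]. To our knowledge, propagation in these models has been established only by linearization, continuum approximation, or simulation.

Engineered formations face a related difficulty, since predecessor following at fixed spacing tends to amplify disturbances [8]. Li, Liu and Halder [9] recently drew attention to *speed regulation*. They stabilized a pair of unicycles in an abreast formation, using speed feedback together with constant bearing steering [10]. In a simulated chain of five agents they observed a whip-like wave, and suggested a link with information transfer in flocks. Their analysis covers two agents. In a long chain, exact tracking at their fixed spacing $\rho_0$ requires the speed $v_0+i\rho_0u_0$ of the $i$-th follower, where $v_0,u_0$ are the leader's controls.

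This leaves open whether speed regulation can carry a large turn along an arbitrarily long line, with bounded speeds and without turning inertia. We show that it can, and we determine the resulting nonlinear motion. Our contributions, all for noise-free agents with fixed neighbors, are the following.

(1) We give a mirror-symmetric nearest-neighbor law. Under an angular condition on the initial state (Assumption 1), it avoids collisions and keeps speeds and spacings uniformly bounded (Prop. 3.2). Among smooth local laws whose only zero modes are translations, long waves travel at a nonzero rate exactly when the steady speed has negative slope as a function of spacing (Prop. 3.3).

(2) Our main result is an explicit formula for the motion from any initial state satisfying Assumption 1. It is accurate to $O(\log t)$, uniformly over all agents, and this order cannot be improved (Theorem 4.1).

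(3) A compressive turn travels as a sharp front, at an explicit rate and with no loss of angle. It remains sharp when it meets waves from the other side (Prop. 4.2).

(4) A leader at one end can steer a finite line by choosing its course within an explicit range. The abreast formation is restored in time $O(N)$, which is the optimal order (Prop. 5.1).

Several ingredients have precedents. Fronts whose normal speed depends on local stretching are the subject of Whitham's geometrical shock dynamics [11], [12]. The linear wave speed in Prop. 3.3 is his, and a similar mechanism acts in drifting crystals [13]. Our law is chosen so that its continuum analogue is a Temple system [14], a class with known discrete maximum principles [15]. Its limit for point agents is the vertex motion of the straight skeleton [16]. Orthogonal coordinates formed from two distance functions are classical [17], and logarithmic corrections are known for vanishing viscosity in Hamilton–Jacobi equations [18]. What is new here is the feedback law and the analysis of the discrete system at large amplitude and for all time.

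Section II sets up the model, and Sec. III introduces the control law. Section IV contains the propagation results, Sec. V treats a finite line with a leader, and Sec. VI concludes.

## II. Problem Formulation

### A. Agent Model

Write $\mathbf e(k)=(\cos k,\sin k)$ and $\mathbf e^\perp(k)=\mathbf e(k+\pi/2)$. Agent $i$ has position $\mathbf r_i\in\mathbb R^2$ and heading $\theta_i$, and obeys

$$\dot{\mathbf r}_i=v_i\,\mathbf e(\theta_i),\qquad \dot\theta_i=u_i. \tag{1}$$

The controls are the speed $v_i$ and the steering $u_i$. Agents are numbered from left to right, looking in the direction of travel. Until Sec. V we take $i\in\mathbb Z$. Angles are real numbers that vary continuously in time.

### B. Shape Dynamics

The $i$-th *link* is $\mathbf d_i=\mathbf r_{i-1}-\mathbf r_i=\rho_i\,\mathbf e^\perp(\phi_i)$. It has length $\rho_i$ and faces the direction $\phi_i$. Its two agents are abreast, in the sense of [9], when $\theta_{i-1}=\theta_i=\phi_i$.

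Fix a design length $\ell>0$, and picture each agent as a disc of radius $\ell$. For $\rho_i>\ell$, define

$$\sigma_i=\arcsin(\ell/\rho_i),\qquad a_i=\phi_i-\sigma_i,\qquad b_i=\phi_i+\sigma_i. \tag{2}$$

Agent $i$ sees the front edge of its left neighbor in the direction $a_i+\pi/2$. It sees the front edge of its right neighbor in the direction $b_{i+1}-\pi/2$. The pair $(a_i,b_i)$ determines $\mathbf d_i$, and we use these pairs to describe the shape.

Since $\mathbf d_i\cdot\mathbf e(k)=\rho_i\sin(k-\phi_i)$ and $\ell=\rho_i\sin\sigma_i$, every angle $k$ satisfies

$$\mathbf d_i\cdot\mathbf e(k)+\ell=2\rho_i\sin\frac{k-a_i}{2}\cos\frac{b_i-k}{2}. \tag{3}$$

In particular $\mathbf d_i\cdot\mathbf e(a_i)=-\ell$ and $\mathbf d_i\cdot\mathbf e(b_i)=\ell$. Differentiating these two relations gives

$$\dot a_i=\frac{\tan\sigma_i}{\ell}(\dot{\mathbf r}_i-\dot{\mathbf r}_{i-1})\cdot\mathbf e(a_i),\qquad 
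\dot b_i=\frac{\tan\sigma_i}{\ell}(\dot{\mathbf r}_i-\dot{\mathbf r}_{i-1})\cdot\mathbf e(b_i). \tag{4}$$

### C. Control Problem

We seek controls that depend only on the relative positions and velocities of an agent's two neighbors, measured in its own frame. Left and right are to be treated alike. Straight, evenly spaced abreast lines should be steady motions. A turn should travel any distance along the line while speeds and spacings remain bounded.

## III. Control Design

Let

$$\chi_i=\tfrac12(a_i+b_{i+1}),\qquad \gamma_i=\tfrac12(b_{i+1}-a_i).$$

The visual gap ahead of agent $i$ has bisector $\chi_i$ and angular width $\pi-2\gamma_i$. With constants $c,\mu>0$, the *gap law* is

$$v_i=\frac{c}{\cos\gamma_i},\qquad u_i=\dot\chi_i-\mu(\theta_i-\chi_i). \tag{5}$$

Here $\dot\chi_i$ is evaluated by (4), so no neighbor's steering is needed. The law is unchanged by rotations and translations. It is also unchanged by a reflection combined with $i\mapsto-i$, which exchanges the roles of $a$ and $b$. We call this the *mirror symmetry*.

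The steering in (5) is of constant bearing type [10], and it makes $\theta_i-\chi_i$ decay as $e^{-\mu t}$. Put $\bar\varepsilon=\sup_i|\theta_i(0)-\chi_i(0)|$ and $\mathbf W_i=v_i\mathbf e(\chi_i)$. Then

$$|\dot{\mathbf r}_i-\mathbf W_i|\le v_i\bar\varepsilon e^{-\mu t}. \tag{6}$$

Since $c=v_i\cos\gamma_i$, the companion of (3) is

$$\mathbf W_i\cdot\mathbf e(k)-c=2v_i\sin\frac{k-a_i}{2}\sin\frac{b_{i+1}-k}{2}. \tag{7}$$

Substituting (7) into (4) yields

$$\begin{aligned}
\dot a_i&=\frac{2v_{i-1}}{\ell}\sin\sigma_i\tan\sigma_i\,\sin\frac{a_{i-1}-a_i}{2}+f_i^a,\\
\dot b_i&=\frac{2v_{i}}{\ell}\sin\sigma_i\tan\sigma_i\,\sin\frac{b_{i+1}-b_i}{2}+f_i^b.
\end{aligned} \tag{8}$$

The terms $f^a_i,f^b_i$ come from (6) and vanish if $\bar\varepsilon=0$. Thus a symmetric rule contains two one-way channels: $a$ is passed to the right and $b$ to the left.

**Assumption 1.** There are compact intervals $A,B$ with

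$$\sigma_-:=\tfrac12(\min B-\max A)>0,\qquad \sigma_+:=\tfrac12(\max B-\min A)<\tfrac\pi2,$$

such that $[a_i(0)-\delta,a_i(0)+\delta]\subset A$ and $[b_i(0)-\delta,b_i(0)+\delta]\subset B$ for all $i$. Here $\delta=2v_+\bar\varepsilon\tan\sigma_+/(\mu\ell)$ and $v_+=c/\cos\sigma_+$.

This is not a smallness condition. For example, it holds if $\rho_i(0)=\sqrt2\,\ell$ and $\sup_i|\phi_i(0)|<\pi/4$, with arbitrary initial headings and sufficiently large $\mu$.

We set

$$\rho_+=\frac{\ell}{\sin\sigma_-},\qquad \lambda_-=\frac{2c}{\pi\ell}\tan^2\sigma_-,\qquad \lambda_+=\frac c\ell\tan^2\sigma_+ .$$

Unless stated otherwise, $C$ denotes constants that depend only on $c,\ell,\sigma_\pm$. We will use the following elementary comparison lemma repeatedly.

**Lemma 3.1.** *For $i\le i_0$, let $y_i$ be Lipschitz on $[t_0,T]$, with $|y_i|\le K(1+|i|)$ and $y_i(t_0)\le M$. Suppose that almost everywhere*

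$$\dot y_i\le\lambda\,(y_{i-1}-y_i)^++f(t),$$

*where $\lambda\ge0$ is constant and $f\ge0$ is integrable. Then $y_{i_0}(t)\le M+\int_{t_0}^tf$. The same holds for a finite family $y_0,\dots,y_{i_0}$ if the inequality holds for $i\ge1$ and $y_0\le M$ throughout.*

*Proof.* The functions $z_i=(y_i-M-\int_{t_0}^tf)^+$ satisfy $z_i(t)\le\lambda\int_{t_0}^tz_{i-1}$. Iterating $n$ times bounds $z_{i_0}$ by a constant times $(1+n)(\lambda(T-t_0))^n/n!$, which tends to zero. In the finite case the iteration ends at $z_0=0$. ∎

**Proposition 3.2.** *Under Assumption 1, the closed loop (1), (5) has a solution for all $t\ge0$, unique among those with $(a,b,\theta-\chi)$ continuous in $\ell^\infty$. For all $i,j,t$ it satisfies $a_i\in A$, $b_i\in B$, and*

$$\frac{c}{\cos\sigma_-}\le v_i\le v_+,\qquad \frac{\ell}{\sin\sigma_+}\le\rho_i\le\rho_+,\qquad |\mathbf r_i-\mathbf r_j|\ge\ell\,|i-j| .$$

*Proof.* Consider the set where all $a_i\in A$ and $b_i\in B$. On it $\sigma_i,\gamma_i\in[\sigma_-,\sigma_+]$, which gives the first two bounds. The equations for $(a,b,\theta-\chi)$ are Lipschitz on a uniform $\ell^\infty$ neighborhood of this set. It therefore suffices to show that the local solution stays in it.

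The intervals $A,B$ are shorter than $\pi$. So, as long as the solution is in the set, (8) reads

$$\dot a_i=\lambda^a_i(a_{i-1}-a_i)+f^a_i,\qquad \dot b_i=\lambda^b_i(b_{i+1}-b_i)+f^b_i, \tag{9}$$

with time-dependent rates $\lambda^a_i,\lambda^b_i\in[\lambda_-,\lambda_+]$. By (4) and (6), $|f_i^a|,|f_i^b|\le\mu\delta e^{-\mu t}$.

Apply Lemma 3.1 to $\pm a_i$ and to $\pm b_{-i}$. The ranges of $a$ and $b$ grow by at most $\delta(1-e^{-\mu t})$ on each side. If $\delta>0$, a positive margin remains at every finite time, so the solution cannot leave the set. If $\delta=0$, the forcing vanishes. The same argument with slightly larger intervals then shows that the ranges do not grow.

Finally, (3) gives $-\mathbf d_i\cdot\mathbf e(\min A)\ge\ell$. Summing over links proves the last bound. ∎

**Remark 1. Steady motions.** A straight abreast line with any spacing $\rho>\ell$ is a steady motion. Its speed $V(\rho)$ satisfies

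$$\frac{c^2}{V^2}+\frac{\ell^2}{\rho^2}=1. \tag{10}$$

Tighter lines move faster.

### A. Necessity of Speed Regulation

The sign of $V'$ is forced. Consider any homogeneous local law $\dot z_n=F(z_{n-K},\dots,z_{n+K})$, where $z_n=(\mathbf r_n,\theta_n,\zeta_n)$ may include a finite-dimensional internal state $\zeta_n$. Let $F$ be $C^1$ and invariant under common translations of the positions. Suppose that for $(\rho,\theta)$ near $(\rho_0,0)$ the law has the abreast solutions

$$\mathbf r_n=V(\rho)\,t\,\mathbf e(\theta)-n\rho\,\mathbf e^\perp(\theta),\qquad\theta_n=\theta,\qquad\zeta_n=\zeta(\rho,\theta), \tag{11}$$

with $V>0$ and $V,\zeta$ of class $C^1$. The linearization at $(\rho_0,0)$ has the form $\dot\xi_n=\sum_jM_j\xi_{n+j}$. Let $M(q)=\sum_jM_je^{\mathrm ijq}$ be its symbol.

**Proposition 3.3.** *Suppose that zero is an eigenvalue of $M(0)$ of algebraic multiplicity exactly two. Then the two eigenvalues of $M(q)$ that vanish at $q=0$ are*

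$$s_\pm(q)=\pm\,q\,\sqrt{V(\rho_0)V'(\rho_0)/\rho_0}+o(q).$$

*Hence the line is linearly unstable if $V'(\rho_0)>0$. These long waves travel at a nonzero rate if and only if $V'(\rho_0)<0$.*

*Proof.* Let the columns of $E$ be the two translations, so that $M(0)E=0$. The zero eigenvalue is then semisimple. Choose $L$ with $LM(0)=0$ and $LE=I$, and put $\hat M=\sum_jjM_j$. The eigenvalues that split from a semisimple eigenvalue are given, to first order, by the perturbation compressed to the eigenspace [19, Ch. II, Thm. 2.3]. Here they are $\mathrm iq\kappa+o(q)$, where $\kappa$ runs over the eigenvalues of $Q=L\hat ME$.

Differentiating (11) in $\rho$ or $\theta$ gives a linearized solution $\xi_n=E(n\mathbf p+t\mathbf q)+\xi^0$, with $\xi^0$ constant. Substitution gives $E\mathbf q=\hat ME\mathbf p+M(0)\xi^0$, hence $\mathbf q=Q\mathbf p$. The $\rho$ derivative has $\mathbf p=(0,-1)$ and $\mathbf q=(V',0)$. The $\theta$ derivative has $\mathbf p=(\rho_0,0)$ and $\mathbf q=(0,V)$. Thus

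$$Q=\begin{bmatrix}0&-V'\\ V/\rho_0&0\end{bmatrix},$$

and $\kappa^2=-VV'/\rho_0$. ∎

The multiplicity hypothesis says that translations are the only zero modes. It excludes pure alignment models, in which all headings can be rotated freely relative to the line. The gap law satisfies it, since $M(0)$ has eigenvalues $0,0,-\mu$. By (10), its small waves pass $(c/\ell)\tan^2\sigma$ agents per unit time, where $\sin\sigma=\ell/\rho_0$.

## IV. Results

We now describe motions of large amplitude. The key observation is that (3) and (7) share a factor. For $k\in A$, put

$$\Lambda_i=\frac{v_i\sin\frac{b_{i+1}-k}{2}}{\rho_i\cos\frac{b_i-k}{2}}\in[\lambda_-,\lambda_+].$$

Then $\mathbf W_i\cdot\mathbf e(k)-c=\Lambda_i(\mathbf d_i\cdot\mathbf e(k)+\ell)$. More generally, every vector $\boldsymbol\xi=|\boldsymbol\xi|\,\mathbf e(k)$ with $k\in A$ satisfies

$$\mathbf W_i\cdot\boldsymbol\xi-c=\Lambda_i(\mathbf d_i\cdot\boldsymbol\xi+\ell)+(|\boldsymbol\xi|-1)(c+\Lambda_i\ell). \tag{12}$$

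This lets us apply Lemma 3.1 to functions of position, whatever the $b$ channel is doing.

Let $k_A$ be the midpoint of $A$. Since $\phi_i,\chi_i\in\frac12(A+B)$, at all times

$$\phi_i-k_A,\quad \chi_i-k_A\ \in[\sigma_-,\sigma_+]. \tag{13}$$

### A. A Huygens Principle

Let $\Gamma:\mathbb R\to\mathbb R^2$ be the initial polygon, linear between the values $\Gamma(i)=\mathbf r_i(0)$. By (13), it is a Lipschitz graph with $\mathbf e(k_A)$ as the vertical direction. Let $\Omega$ be the closed region ahead of it, into which the normals $\mathbf e(\phi_i(0))$ point. Define

$$S_\pm(\mathbf x)=\inf_{m\in\mathbb R}\big(|\mathbf x-\Gamma(m)|\pm\ell m\big).$$

These are the arrival times of two unit-speed waves emitted from $\Gamma$. The first is triggered from left to right and the second from right to left.

**Theorem 4.1.** *Let Assumption 1 hold. For every $m\in\mathbb R$ and $t\ge0$, there is exactly one point $\mathbf X(m,t)\in\Omega$ with*

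$$S_+(\mathbf X)=ct+\ell m,\qquad S_-(\mathbf X)=ct-\ell m .$$

*Under the gap law,*

$$|\mathbf r_i(t)-\mathbf X(i,t)|\le C\log(2+t)\qquad\text{for all } i\in\mathbb Z,\ t\ge0. \tag{14}$$

*For some initial states satisfying Assumption 1, the supremum over $i$ of the left side is at least a positive multiple of $\log t$ for all large $t$.*

*Proof.* We prove the existence of $\mathbf X$ and the bound (14). The last claim is proved in the Appendix.

*Step 1: replacing the distance.* Define

$$G(\mathbf z)=\max_{k\in A}\mathbf z\cdot\mathbf e(k),\qquad \tilde S_+(\mathbf x)=\inf_m\big(G(\mathbf x-\Gamma(m))+\ell m\big).$$

The function $G$ is convex, subadditive and 1-Lipschitz. It satisfies $G(\mathbf z)\le|\mathbf z|$, with equality when $\arg\mathbf z\in A$. By (3),

$$\mathbf d_i\cdot\mathbf e(\min A)+\ell\le0\le\mathbf d_i\cdot\mathbf e(\max A)+\ell. \tag{15}$$

Since $\Gamma'=-\mathbf d_i(0)$ on $(i-1,i)$, it follows that $G(\Gamma(m')-\Gamma(m))\ge\ell(m'-m)$ for all $m,m'$. Hence $\tilde S_+$ is finite, and $\tilde S_+=S_+=\ell m$ at $\Gamma(m)$.

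We claim that $\tilde S_+=S_+$ on all of $\Omega$. Let $\mathbf x=\Gamma(m_0)+\tau\mathbf e(k_A)$ with $\tau>0$. The angle $\kappa(m)=\arg(\mathbf x-\Gamma(m))\in(k_A-\pi,k_A+\pi)$ is continuous, and $\kappa(m)-k_A$ has the sign of $m-m_0$.

Where $\kappa(m)>\max A$, the maximum defining $G(\mathbf x-\Gamma(m))$ is attained at $\max A$. There $G(\mathbf x-\Gamma(m))+\ell m$ is nondecreasing in $m$, by (15). Likewise it is nonincreasing where $\kappa(m)<\min A$. We may therefore move $m$ toward $m_0$ until $\kappa(m)\in A$, without increasing its value. At such $m$, $G$ equals the Euclidean distance, which proves the claim.

Define $\tilde S_-$ in the same way, with $B$ and $-\ell m$ in place of $A$ and $\ell m$. By mirror symmetry, $\tilde S_-=S_-$ on $\Omega$.

*Step 2: existence of $\mathbf X$.* By subadditivity, $\tilde S_+(\mathbf x)-\tilde S_+(\mathbf y)$ lies between $-G(\mathbf y-\mathbf x)$ and $G(\mathbf x-\mathbf y)$. So it equals $(\mathbf x-\mathbf y)\cdot\mathbf e(k)$ for some $k\in A$. The same holds for $\tilde S_-$ with some $k'\in B$. As $k'-k\in[2\sigma_-,2\sigma_+]\subset(0,\pi)$, the Lipschitz map $\tilde S=(\tilde S_+,\tilde S_-)$ satisfies

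$$|\mathbf x-\mathbf y|\le C\,|\tilde S(\mathbf x)-\tilde S(\mathbf y)|. \tag{16}$$

Its image is closed by (16) and open by invariance of domain. Thus $\tilde S$ is a bijection of $\mathbb R^2$.

Let $\bar k=\frac12(\min A+\max B)$. All angles in $A\cup B$, and all $\phi_i$, are within $\sigma_+$ of $\bar k$. So $\Omega$ is also the region above $\Gamma$ with $\mathbf e(\bar k)$ vertical, and $\tilde S_++\tilde S_-$ increases strictly in this direction. This sum vanishes on $\Gamma$, so $\Omega=\{\tilde S_++\tilde S_-\ge0\}$. Together with Step 1, this gives the existence and uniqueness of $\mathbf X$.

*Step 3: a curvature estimate.* Let $k(\mathbf z)$ be a maximizer in the definition of $G(\mathbf z)$, and put

$$R(\mathbf z,\mathbf d)=G(\mathbf z+\mathbf d)-G(\mathbf z)-\mathbf d\cdot\mathbf e(k(\mathbf z)).$$

Then $0\le R\le\mathbf d\cdot[\mathbf e(k(\mathbf z+\mathbf d))-\mathbf e(k(\mathbf z))]$. Let $Z$ be the ray $\{-\tau\mathbf e(k_A):\tau\ge0\}$. Off $Z$, $k(\mathbf z)$ is the point of $A$ nearest to $\arg\mathbf z\in(k_A-\pi,k_A+\pi)$, so its gradient has norm at most $1/|\mathbf z|$. Consequently

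$$R(\mathbf z,\mathbf d)\le\frac{C}{1+\operatorname{dist}(\mathbf z,Z)}\qquad\text{for }|\mathbf d|\le\rho_+ .$$

Now suppose that $\mathbf z=\mathbf z'+\int_I\dot{\mathbf r}_j$, where $I$ is a time interval of length $\tau$ and $\mathbf z'$ is a combination of links with coefficients of one sign. Take $\mathbf n=\mathbf e(k_A+\sigma_+)$ if that sign is positive, and $\mathbf n=\mathbf e(k_A+\sigma_-)$ otherwise. By (13), we have $\mathbf n\cdot\mathbf z'\ge0$ and $\mathbf n\cdot\mathbf W_j\ge c\cos\sigma_+$. Also $\mathbf n\cdot\mathbf y\le0$ for $\mathbf y\in Z$. Using (6),

$$\operatorname{dist}(\mathbf z,Z)\ge\mathbf n\cdot\mathbf z\ge c\tau\cos\sigma_+-v_+\bar\varepsilon/\mu. \tag{17}$$

Assumption 1 forces $\delta<\pi/2$, so $v_+\bar\varepsilon/\mu\le C$. For such $\mathbf z$ we conclude that $R(\mathbf z,\mathbf d)\le C/(1+\tau)$.

*Step 4: comparison with an outgoing wave.* Fix $m$, and set

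$$\mathbf z=\mathbf r_j(s)-\Gamma(m),\qquad y_j(s)=cs+\ell(j-m)-G(\mathbf z).$$

By Step 1, $y_j(0)\le0$. With $k=k(\mathbf z)$, for almost every $s$,

$$\dot y_j=c-\dot{\mathbf r}_j\cdot\mathbf e(k),\qquad y_{j-1}-y_j=-(\mathbf d_j\cdot\mathbf e(k)+\ell)-R(\mathbf z,\mathbf d_j).$$

Step 3 applies to $\mathbf z=(\Gamma(j)-\Gamma(m))+\int_0^s\dot{\mathbf r}_j$. With (6) and (12), it gives

$$\dot y_j\le\Lambda_j(y_{j-1}-y_j)+\frac{C}{1+s}+v_+\bar\varepsilon e^{-\mu s}.$$

Lemma 3.1 yields $y_i(t)\le C\log(2+t)$. Since $m$ is arbitrary,

$$\tilde S_+(\mathbf r_i(t))\ge ct+\ell i-C\log(2+t).$$

*Step 5: comparison with an incoming wave.* Fix $i$ and $t$. For $j\le i$ and $0\le s\le t$, set

$$\mathbf z=\mathbf r_i(t)-\mathbf r_j(s),\qquad y_j(s)=-G(\mathbf z)-cs-\ell j .$$

Then $y_j(0)\le-\tilde S_+(\mathbf r_i(t))$. With $k=k(\mathbf z)$, for almost every $s$,

$$\dot y_j=\dot{\mathbf r}_j\cdot\mathbf e(k)-c,\qquad y_{j-1}-y_j=\mathbf d_j\cdot\mathbf e(k)+\ell-R(\mathbf z,-\mathbf d_j).$$

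Step 3 applies to $\mathbf z=(\mathbf r_i(s)-\mathbf r_j(s))+\int_s^t\dot{\mathbf r}_i$, and so

$$\dot y_j\le\Lambda_j(y_{j-1}-y_j)+\frac{C}{1+t-s}+v_+\bar\varepsilon e^{-\mu s}.$$

Since $y_i(t)=-ct-\ell i$, Lemma 3.1 yields

$$\tilde S_+(\mathbf r_i(t))\le ct+\ell i+C\log(2+t).$$

Mirror symmetry gives the two corresponding bounds for $\tilde S_-$. Hence $|\tilde S(\mathbf r_i(t))-\tilde S(\mathbf X(i,t))|\le C\log(2+t)$, and (16) proves (14). ∎

**Remark 2. Nonlinear superposition.** The two channels in (8) alter each other's rates, so they interact when viewed as functions of the agent index. Theorem 4.1 shows that, up to the stated error, the interaction disappears when they are viewed as functions of position in the plane. Each channel then solves its own eikonal equation $|\nabla S_\pm|=1$. Over lengths and times of order $N$, the relative error is $O(\log N/N)$, and this includes all times after corners form.

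### B. Turning Fronts

Let the $a$ channel initially contain one step, with the smaller value on the left. The left part of the line has then turned toward the right part and is more tightly spaced. We call this a *compressive turn*.

**Proposition 4.2.** *Let Assumption 1 hold with $\bar\varepsilon=0$ and $A=[a',a]$, where $a'<a$. Suppose that $\mathbf r_0(0)=0$, that $a_i(0)=a'$ for $i\le0$, and that $a_i(0)=a$ for $i\ge1$. The values $b_i(0)\in B$ are arbitrary. Let $h_i=\mathbf r_i\cdot\mathbf e^\perp(k_A)$ be the signed distance to the fixed line $\mathbb R\,\mathbf e(k_A)$. Put $D=|\mathbf e(a)-\mathbf e(a')|$ and $\eta=\ell/(2\rho_+^2)$. Then, for all $i$ and $t\ge0$,*

$$|a_i-a'|\le Ce^{-\eta D|h_i|}\ \text{ if }h_i\ge0,\qquad |a_i-a|\le Ce^{-\eta D|h_i|}\ \text{ if }h_i<0. \tag{18}$$

*Each agent $i\ge1$ crosses the line exactly once, at a time $t_i$, and $|h_i(t)|\ge c\tan\sigma_-\,|t-t_i|$. If $B=\{b\}$, then $\theta_i=\frac12(a_i+b)$ and*

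$$\Big|\,t_i-\frac{\ell\,i}{c\tan\sigma_-\tan\sigma_+}\Big|\le C. \tag{19}$$

*Proof.* Put

$$Y_i=\mathbf r_i\cdot\mathbf e(a)-ct-\ell i,\qquad Y_i'=\mathbf r_i\cdot\mathbf e(a')-ct-\ell i.$$

Then $Y_i-Y_i'=Dh_i$. By (3), $\min(Y_i,Y'_i)=0$ at $t=0$. By (12), each of the two families solves an equation $\dot y_i=\Lambda_i(y_{i-1}-y_i)$. Lemma 3.1 therefore gives $Y_i,Y_i'\ge0$.

For an upper bound, consider the soft minimum

$$\Psi(\mathbf x)=-\eta^{-1}\log\big(e^{-\eta\,\mathbf x\cdot\mathbf e(a)}+e^{-\eta\,\mathbf x\cdot\mathbf e(a')}\big).$$

Its gradient at $\mathbf r_i$ is $\boldsymbol\xi=p\,\mathbf e(a)+(1-p)\mathbf e(a')$ for some $p\in(0,1)$. This vector has its direction in $A$, and $|\boldsymbol\xi|^2=1-p(1-p)D^2$. Hence $|\boldsymbol\xi|-1\le-\frac12p(1-p)D^2$.

Let $w=\eta\,\mathbf d_i\cdot(\mathbf e(a)-\mathbf e(a'))$, so that $|w|\le\eta\rho_+D\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

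$$\Psi(\mathbf r_{i-1})-\Psi(\mathbf r_i)-\mathbf d_i\cdot\boldsymbol\xi=-\eta^{-1}\log\big(pe^{-(1-p)w}+(1-p)e^{pw}\big)\ge-\frac\ell2\,p(1-p)D^2 .$$

In (12), the deficit in $|\boldsymbol\xi|$ compensates for this term. So $y_i=\Psi(\mathbf r_i)-ct-\ell i$ satisfies $\dot y_i\le\Lambda_i(y_{i-1}-y_i)$. Since $y_i(0)\le0$, Lemma 3.1 gives $y_i\le0$, that is, $e^{-\eta Y_i}+e^{-\eta Y_i'}\ge1$. Therefore

$$0\le\min(Y_i,Y_i')\le\eta^{-1}e^{-\eta D|h_i|}. \tag{20}$$

If $h_i\ge0$, then (3) gives

$$2\rho_i\sin\frac{a_i-a'}2\cos\frac{b_i-a'}2=Y_i'-Y_{i-1}'\le Y_i'=\min(Y_i,Y_i').$$

If $h_i\le-\rho_+$, then $h_{i-1}\le h_i+\rho_+\le0$, and

$$2\rho_i\sin\frac{a-a_i}2\cos\frac{b_i-a}2=Y_{i-1}-Y_i\le Y_{i-1}=\min(Y_{i-1},Y'_{i-1}).$$

In both cases (20) gives (18). For $-\rho_+<h_i<0$, (18) is trivial because $\eta D\rho_+\le1$.

By (13), $\dot h_i=v_i\sin(\chi_i-k_A)\ge c\tan\sigma_-$, and $h_i(0)<0$ for $i\ge1$. This proves the statements on crossing.

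Finally let $B=\{b\}$. Then $\mathbf W_i\cdot\mathbf e(b)=c$ and $\mathbf d_i\cdot\mathbf e(b)=\ell$, so $\mathbf r_i\cdot\mathbf e(b)=ct-\ell i$. Write $\mathbf r_i(t_i)=s\,\mathbf e(k_A)$. Together with (20), this gives

$$s\cos(\sigma_++\sigma_-)=ct_i-\ell i,\qquad 0\le s\cos(\sigma_+-\sigma_-)-ct_i-\ell i\le\eta^{-1}.$$

Eliminating $s$ gives (19). ∎

**Remark 3. Propagation without attenuation.** When $B=\{b\}$, every agent $i\ge1$ turns through the same angle $\frac12(a-a')$. Up to exponential tails, it does so in a time window whose length is independent of $i$. By (19), the turning time is linear in the rank $i$, with bounded error. These are the two features reported in [1]. We do not claim that starlings use this mechanism, since their turns involve little change of density [3].

**Remark 4. Crossing turns.** The estimate (18) holds for arbitrary data in the $b$ channel. If these data form the mirror image of a compressive turn, started further right, then (18) and its mirror image hold together. Each agent's heading $\frac12(a_i+b_{i+1})$ is then determined, up to exponential tails, by its position relative to two fixed lines. The fronts pass through each other, stay sharp, and keep their angles.

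## V. Extension to a Finite Line with a Leader

Now take agents $0,\dots,N$, and let agent $0$ choose a $C^1$ course $\psi(t)$. Given a desired spacing $\rho_0>\ell$ and cruise speed $v^*$, set $\sigma^*=\arcsin(\ell/\rho_0)$ and $c=v^*\cos\sigma^*$. All agents use (5), with the two missing angles defined by

$$a_0=\psi-\sigma^*,\qquad b_{N+1}=a_N+2\sigma^*. \tag{21}$$

The last agent thus moves at the constant speed $v^*$. Only the leader knows $\psi$.

Let $0<\Delta<\min(2\sigma^*,\pi-2\sigma^*)$. The choice $\ell=\rho_0/\sqrt2$ allows any $\Delta<\pi/2$. Put $\sigma_\pm=\sigma^*\pm\Delta/2$, and define $v_+,\lambda_\pm,\delta$ as before. We join the two channels into one sequence:

$$\beta_j=a_j+\sigma^*\quad(0\le j\le N),\qquad \beta_{2N+1-i}=b_i-\sigma^*\quad(1\le i\le N).$$

Here $\beta_0=\psi$. The line is straight, with spacing $\rho_0$ and facing $\psi$, exactly when all the $\beta_j$ are equal.

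**Proposition 5.1.** *Let $J$ be a compact interval of length $\Delta$. Suppose that $\psi(t)$, for all $t\geq0$, and all $\beta_j(0)$ lie in $J$ at distance at least $\delta$ from its endpoints. Then the following hold for every $N$.*

1. *The solution exists for all time, the bounds on speeds and distances in Prop. 3.2 hold, and $\chi_i\in J$.*

2. *If $\bar\varepsilon=0$, the total deviation from the abreast condition satisfies*
$$\sum_{i=1}^N\big(|\theta_{i-1}-\phi_i|+|\theta_i-\phi_i|\big)\le\frac12\sum_{j=1}^{2N}|\beta_{j-1}(0)-\beta_j(0)|+\frac12\int_0^t|\dot\psi| .$$

3. *If $\psi=\psi_\infty$ for $t\ge t_0$, then*
$$|\beta_j(t)-\psi_\infty|\le K4^Ne^{-\nu(t-t_0)}\qquad(t\ge t_0),$$
*where $\nu=\min(\mu,\lambda_-/4)$ and $K=\max(\Delta,4\mu\delta/\lambda_-)$. Thus all headings, spacings and speeds come within $\epsilon$ of $\psi_\infty$, $\rho_0$ and $v^*$ after a further time $O(N+\log(1/\epsilon))$.*

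*Proof.* The derivation of (8) is unchanged for $1\le i\le N$. While all $\beta_j\in J$, we have $a_i\in J-\sigma^*$ and $b_i\in J+\sigma^*$. By (21), the system (9) then becomes a single one-way chain,

$$\dot\beta_j=\lambda_j(\beta_{j-1}-\beta_j)+f_j,\qquad 1\le j\le2N,$$

with $\lambda_j\in[\lambda_-,\lambda_+]$ and $|f_j|\le\mu\delta e^{-\mu t}$. Part 1 follows as in Prop. 3.2, using the finite form of Lemma 3.1 and the identity $\chi_i=\frac12(\beta_i+\beta_{2N-i})$.

For part 2, let $g_j=\beta_{j-1}-\beta_j$. Then $\dot g_1=\dot\psi-\lambda_1g_1$, and $\dot g_j=\lambda_{j-1}g_{j-1}-\lambda_jg_j$ for $j\ge2$. By telescoping, $\frac{d}{dt}\sum_j|g_j|\le|\dot\psi|$ almost everywhere. It remains to note that $\theta_{i-1}-\phi_i=g_i/2$ and $\theta_i-\phi_i=g_{2N+1-i}/2$.

For part 3, let $z_j=K2^je^{-\nu(t-t_0)}$ and $y_j=\pm(\beta_j-\psi_\infty)-z_j$. Then

$$\dot y_j\le\lambda_j(y_{j-1}-y_j)-(\lambda_-/2-\nu)z_j+|f_j|\le\lambda_j(y_{j-1}-y_j).$$

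Also $y_0\le0$ and $y_j(t_0)\le0$. Lemma 3.1 gives $y_j\le0$. The last assertion follows from (2), (5) and the exponential decay of $\theta_i-\chi_i$. ∎

**Remark 5. Optimality of the turning time.** To turn the formation through an angle $\vartheta$, keeping its order and spacing, the vector $\mathbf r_0-\mathbf r_N$ must change by $2N\rho_0\sin(\vartheta/2)$. If speeds are at most $v_+$, this takes time at least $N\rho_0\sin(\vartheta/2)/v_+$. No controller with bounded speeds, even a centralized one, improves on the order $N$.

**Remark 6. The role of the leader.** Unlike the leader of [9], ours prescribes a course and does not prescribe its own trajectory. It makes half of a commanded turn at once and adjusts its speed. The wave runs to the far end and returns with the other half. Letting a reflected wave complete a maneuver is the idea of wave-based control, developed for linear flexible structures and platoons [20], [21]. Here it works for the nonlinear planar system, and when $\bar\varepsilon=0$ no heading leaves $J$.

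## VI. Conclusion

Speed regulation can take the place of turning inertia in an abreast line. Under the gap law and an explicit angular condition, the line stays cohesive and free of collisions. Its motion follows two Huygens constructions up to a sharp logarithmic error. Compressive turns travel without attenuation, and a single leader can turn a line of any length in a time of optimal order.

The analysis assumes exact measurements, no delay, and a single line with fixed neighbors. Natural next questions are how sensing noise roughens the two waves, and whether a comparable law exists for flocks that fill a region of the plane.

## References

[1] A. Attanasi et al., "Information transfer and behavioural inertia in starling flocks," *Nature Physics*, vol. 10, pp. 691–696, 2014.

[2] A. Cavagna et al., "Flocking and turning: a new model for self-organized collective motion," *J. Stat. Phys.*, vol. 158, pp. 601–627, 2015.

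[3] A. Cavagna et al., "Spin-waves without spin-waves: a case for soliton propagation in starling flocks," arXiv:2505.19665, 2025.

[4] M. Sandoval, "Information transfer enhanced by non-reciprocity in a model of turning flocks," arXiv:2604.23808, 2026.

[5] J. Toner and Y. Tu, "Flocks, herds, and schools: a quantitative theory of flocking," *Phys. Rev. E*, vol. 58, pp. 4828–4858, 1998.

[6] L. P. Dadhichi et al., "Nonmutual torques and the unimportance of motility for long-range order in two-dimensional flocks," *Phys. Rev. E*, vol. 101, 052601, 2020.

[7] J. Lizarraga and M. de Aguiar, "Collective turns in spinless flocks," arXiv:2511.17804, 2025.

[8] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, pp. 1835–1842, 2004.

[9] X. Li, T. Liu, and U. Halder, "On feedback speed control for a planar tracking," arXiv:2604.09795, 2026.

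[10] K. S. Galloway, E. W. Justh, and P. S. Krishnaprasad, "Symmetry and reduction in collectives: cyclic pursuit strategies," *Proc. R. Soc. A*, vol. 469, 20130264, 2013.

[11] G. B. Whitham, "A new approach to problems of shock dynamics. Part I: Two-dimensional problems," *J. Fluid Mech.*, vol. 2, pp. 145–171, 1957.

[12] K. R. Arun and P. Prasad, "System of kinematical conservation laws (KCL): a review article," arXiv:2203.06857, 2022.

[13] R. Lahiri and S. Ramaswamy, "Are steadily moving crystals unstable?" *Phys. Rev. Lett.*, vol. 79, pp. 1150–1153, 1997.

[14] B. Temple, "Systems of conservation laws with invariant submanifolds," *Trans. Amer. Math. Soc.*, vol. 280, pp. 781–795, 1983.

[15] R. J. LeVeque and B. Temple, "Stability of Godunov's method for a class of 2×2 systems of conservation laws," *Trans. Amer. Math. Soc.*, vol. 288, pp. 115–123, 1985.

[16] O. Aichholzer, F. Aurenhammer, D. Alberts, and B. Gärtner, "A novel type of skeleton for polygons," *J. Universal Computer Science*, vol. 1, pp. 752–761, 1995.

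[17] L. P. Eisenhart, *A Treatise on the Differential Geometry of Curves and Surfaces*. Ginn, 1909 (geodesic ellipses and hyperbolas).

[18] L.-P. Chaintron and S. Daudin, "Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton–Jacobi equations," arXiv preprint, 2025.

[19] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[20] W. J. O'Connor, "Wave-based analysis and control of lump-modeled flexible robots," *IEEE Trans. Robotics*, vol. 23, pp. 342–352, 2007.

[21] D. Martinec, I. Herman, Z. Hurák, and M. Šebek, "Wave-absorbing vehicular platoon controller," *Eur. J. Control*, vol. 20, pp. 237–248, 2014.

## Appendix: Sharpness of the Logarithmic Error

We use the step opposite to that of Prop. 4.2, which spreads into a fan. Let $A$ have positive length, and let $\bar\varepsilon=0$ and $\mathbf r_0(0)=0$. Take $a_i(0)=\max A$ for $i\le0$ and $a_i(0)=\min A$ for $i\ge1$, with any $b_i(0)\in B$. Constants in this appendix may also depend on $A$.

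By (3), $G(\Gamma(m))=\ell m$ for all $m$. Subadditivity then gives $\tilde S_+=G$. By (17),

$$|\mathbf r_j(t)|\ge\operatorname{dist}(\mathbf r_j(t),Z)\ge ct\cos\sigma_+\qquad\text{for all }j. \tag{A-1}$$

Choose a closed interval $A'$ in the interior of $A$, centered at $k_A$, with positive half-length less than $\pi/2-\sigma_+$. Let $g$ be a smooth function of the angle, supported in the interior of $A'$, with $0\le g\le1$ and $g=1$ near $k_A$. For $0<\epsilon\le1$, set

$$\Psi(\mathbf x)=G(\mathbf x)+\epsilon\,g(\arg\mathbf x)\log(1+|\mathbf x|),\qquad y_j=\Psi(\mathbf r_j)-ct-\ell j .$$

By (13), $\Gamma$ meets the sector $\{\arg\mathbf x\in A'\}$ only at the origin, so $y_j(0)=0$. Since $\Psi$ is Lipschitz, $\sup_j|y_j(t)|$ is bounded on bounded time intervals.

We claim that, for small $\epsilon$ and all sufficiently large $t$,

$$\dot y_j\le\Lambda_j(y_{j-1}-y_j)\qquad\text{for all }j. \tag{A-2}$$

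By (A-1), all $|\mathbf r_j|$ are large when $t$ is large, while the links have length at most $\rho_+$. There are two cases.

*Case 1: $\arg\mathbf r_j\notin A'$.* Then $\Psi=G$ near the segment $[\mathbf r_j,\mathbf r_{j-1}]$. So (A-2) follows from (12) and $R\ge0$.

*Case 2: $\arg\mathbf r_j\in A'$.* Then $G(\mathbf x)=|\mathbf x|$ near this segment. Put $r=|\mathbf r_j|$ and $\boldsymbol\xi=\nabla\Psi(\mathbf r_j)$. The radial component of $\boldsymbol\xi$ is $1+\epsilon g/(1+r)$, and its angular component is $O(\epsilon\log r/r)$. For large $r$, its direction therefore lies in $A$, and $|\boldsymbol\xi|-1\le2\epsilon/r$.

Along the segment, the Hessian of $\Psi$ is $\mathbf e^\perp(k)\mathbf e^\perp(k)^{\mathsf T}/|\mathbf x|+O(\log r/r^2)$, where $k=\arg\mathbf x$. By (13) and the choice of $A'$, the quantity $\mathbf d_j\cdot\mathbf e^\perp(k)=\rho_j\cos(\phi_j-k)$ is bounded away from zero. Hence

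$$\Psi(\mathbf r_{j-1})-\Psi(\mathbf r_j)-\mathbf d_j\cdot\boldsymbol\xi\ge\kappa_0/r,$$

with $\kappa_0>0$ independent of $\epsilon$. By (12),

$$\dot y_j\le\Lambda_j(y_{j-1}-y_j)-\frac{\lambda_-\kappa_0-2\epsilon(c+\lambda_+\ell)}{r}.$$

This proves (A-2) for small $\epsilon$.

Lemma 3.1, started at a large time, now gives $y_j(t)\le C$ for all $j$ and $t$. By (13), the polygon at time $t$ crosses the line $\mathbb R\,\mathbf e(k_A)$, so some agent $j$ is within $\rho_+$ of that line. By (A-1), this agent is far from $Z$, and hence $g(\arg\mathbf r_j)=1$ for large $t$. Thus

$$G(\mathbf r_j(t))\le ct+\ell j-\epsilon\log t+C .$$

Since $G(\mathbf X(j,t))=ct+\ell j$ and $G$ is 1-Lipschitz, we obtain $|\mathbf r_j(t)-\mathbf X(j,t)|\ge\epsilon\log t-C$. This completes the proof of Theorem 4.1. ∎
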